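# A Whitened Joint Discrepancy and Minimax Rates for Fair Representations with Continuous Sensitive Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unfairness of a representation with respect to a continuous sensitive attribute can be measured by the average squared maximum mean discrepancy (MMD) between its conditional and marginal laws. Ni and Huo (2026) proved that this integral is equivalent to the Hilbert–Schmidt independence criterion (HSIC) up to a spectral tail. Their bound multiplies both the statistic and its sampling error by an inverse eigenvalue, which diverges as the tail is made small. We remove this factor. For a closed-form whitened HSIC, we prove an equivalence with the same tail and leading constants arbitrarily close to one, uniformly over the encoder class. Under Hölder smoothness we then determine the minimax rate for learning a fair encoder, for classes of given Gaussian complexity and for classes of given metric entropy. For a scalar attribute and two derivatives, the optimal rate for the expected conditional MMD is $n^{-2/5}$ if only a root-$n$ Gaussian complexity is assumed. For finitely parametrized encoders it is $n^{-4/9}$, up to a logarithm. HSIC with a fixed Gaussian kernel can certify only a logarithmic rate.

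## 1. Introduction

A representation $Z=h(X)$ is fair with respect to a sensitive attribute $S$ when its law does not change with the value of $S$. For continuous $S$, two natural measures of the departure from this target are

$$
J(h):=\mathbb E_S\big[\mathrm{MMD}(P_{Z\mid S},P_Z)\big],\qquad I(h):=\mathbb E_S\big[\mathrm{MMD}^2(P_{Z\mid S},P_Z)\big].
$$

The first is the expectation of integral probability metrics (EIPM) of Kong et al. (2025), and the second is the conditional MMD integral. For a prediction head $f$ in the reproducing kernel Hilbert space (RKHS), the generalized demographic parity gap of Jiang et al. (2022) is at most $\|f\|J(h)\le\|f\|I(h)^{1/2}$.

Ni and Huo (2026) control $I$ through HSIC, a discrepancy between the joint law and the product of its marginals. Their spectral equivalence (Theorem 4.5) and uniform concentration bound (Theorem 5.1) give, with probability at least $1-e^{-t}$ and for all encoders $h$ in a class $\mathcal H$,

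$$
\widehat{\mathrm{HSIC}}_n(h)-B_n\;\le\; I(h)\;\le\;\frac{\widehat{\mathrm{HSIC}}_n(h)+B_n}{\lambda_m}+\rho_m(h)^2. \tag{1.1}
$$

Here $\lambda_m$ is the $m$-th eigenvalue of the sensitive-attribute kernel, and $\rho_m(h)^2$ is the part of $I(h)$ outside the first $m$ eigenfunctions. The error $B_n$ has order $\mathcal G_n+\sqrt{t/n}$, where $\mathcal G_n$ is the Gaussian complexity of $\mathcal H$. A small tail requires a large $m$, but $1/\lambda_m\ge m$ for every kernel bounded by one.

We show that the factor $1/\lambda_m$ disappears when the sensitive features are whitened. For the resulting statistic $\widehat T$, a special case of our main theorem reads

$$
\tfrac23\big(\widehat T(h)-Cr\big)\le I(h)\le 4\big(\widehat T(h)+Cr\big)+\rho_m(h)^2,\qquad r\lesssim \mathcal G_n+\frac{t+\mathcal N(\lambda_m)}{n}, \tag{1.2}
$$

where $\mathcal N(\lambda_m)\le1/\lambda_m$ is the effective dimension. Whitening can enlarge the kernel by a factor $1/\lambda_m$, so applying (1.1) to the whitened kernel would bring the loss back. The content of (1.2) is that the complexity of the encoder class is not amplified.

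We also determine how far any method can go. Table 1 lists the worst-case guarantees on $J(\widehat h)$ for a learned encoder $\widehat h$, when $\mathcal H$ contains an exactly fair one.

**Table 1.** Scalar $S$ and smoothness $\beta=2$.

| Result | Rate for EIPM |
|---|---|
| Bound (1.1), fixed Gaussian kernel on $S$ | at best $(\log n)^{-2}$ (Proposition 4.5) |
| Bound (1.1), any kernel, tails $\rho_m\asymp m^{-2}$ | at best $n^{-1/5}$ |
| Kernel smoothing (Kong et al., 2025) | $n^{-2/5}$, ignoring logarithmic and complexity factors |
| This paper, Gaussian complexity $G$ | $G+n^{-2/5}$, minimax optimal |
| This paper, metric entropy $D$ | $\sqrt{D/n}+D^{2/9}n^{-4/9}$, minimax optimal |

### 1.1 Summary of Contributions

**A spectral equivalence without the eigenvalue factor.** Theorem 3.1 proves (1.2), with leading constants arbitrarily close to one, for every bounded sensitive kernel and every law of $S$. For the original statistic, Proposition 3.2 replaces $B_n$ in (1.1) by a term of order $B_n^2$.

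**Minimax rates for the learned encoder.** Theorem 4.4 gives matching upper and lower bounds for both $I$ and $J$, jointly in the sample size and the complexity of $\mathcal H$. There are no logarithmic gaps, and the density of $S$ need not be smooth.

**A barrier for unwhitened HSIC.** Proposition 4.5 shows that a change of statistic is necessary. No analysis of HSIC with a fixed Gaussian kernel can certify a polynomial rate over a Hölder class.

## 2. Preliminaries and Existing Criteria

This section expresses the fairness criteria through conditional mean embeddings and defines the two measures of encoder complexity.

### 2.1 Setup and fairness criteria

We observe i.i.d. pairs $(X_i,S_i)_{i\le n}$ with law $P$ and empirical law $P_n$, and we write $Pf$ for the integral of $f$. For simplicity $n$ is a multiple of three. The class $\mathcal H$ consists of measurable encoders with values in $\mathcal Z\subseteq\mathbb R^{d_{\mathcal Z}}$. We take it countable to avoid questions of measurability.

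The measurable kernels $k_{\mathcal Z},k_{\mathcal S}$ have separable RKHSs $\mathcal F_{\mathcal Z},\mathcal F_{\mathcal S}$ and feature maps $\phi,\psi$. We scale them so that $\|\phi\|,\|\psi\|\le1$, and we assume that $\phi$ is $\ell$-Lipschitz. Ni and Huo also require $\psi$ to be Lipschitz, which we do not need. Tensors are identified with Hilbert–Schmidt operators. Put

$$
\Phi_h:=\phi(h(X)),\qquad \mu_h:=P\Phi_h,\qquad \Delta_h(s):=\mathbb E[\Phi_h\mid S=s]-\mu_h .
$$

Then $J(h)=\mathbb E\|\Delta_h(S)\|$ and $I(h)=\mathbb E\|\Delta_h(S)\|^2\le1$. With $\Gamma_h:=P[(\Phi_h-\mu_h)\otimes\psi(S)]$ and its empirical version $\widehat\Gamma_h$, we have $\mathrm{HSIC}(h)=\|\Gamma_h\|^2$ and $\widehat{\mathrm{HSIC}}_n(h)=\|\widehat\Gamma_h\|^2$ (Gretton et al., 2005).

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of the integral operator of $k_{\mathcal S}$ on $L^2(P_S)$, with orthonormal eigenfunctions $e_j$. Write $\Delta_{h,j}:=\mathbb E[\Delta_h(S)e_j(S)]$. For $\tau>0$ define

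$$
\rho_m(h)^2:=I(h)-\sum_{j\le m}\|\Delta_{h,j}\|^2,\qquad I_\tau(h):=\sum_j\frac{\lambda_j}{\lambda_j+\tau}\|\Delta_{h,j}\|^2,\qquad \mathcal N(\tau):=\sum_j\frac{\lambda_j}{\lambda_j+\tau}.
$$

Since $\sum_j\lambda_j\le1$, we have $\lambda_m\le1/m$ and $\mathcal N(\tau)\le1/\tau$.

### 2.2 Complexity of the encoder class

The Gaussian complexity of $\mathcal H$ is

$$
\mathcal G_n:=\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n\langle\xi_i,h(X_i)\rangle,\qquad \xi_i\overset{\text{iid}}{\sim}N(0,I_{d_{\mathcal Z}}).
$$

The metric entropy $D_n\in[0,\infty]$ is the logarithm of the size of a smallest subset of $\mathcal H$ that covers $\mathcal H$ in supremum norm at radius $1/(\ell\sqrt n)$.

If the encoder is Lipschitz, in supremum norm, in $D_0$ bounded parameters, then $D_n=O(D_0\log n)$. This includes the bounded linear encoders and fixed-architecture bounded multilayer perceptrons considered by Ni and Huo.

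## 3. Whitened HSIC: An Equivalence without the Eigenvalue Factor

Whitening gives nearly equal weight to all spectral directions above a threshold $\tau$. §3.1 defines the statistic, §3.2 states the main theorem, and §3.3 treats the original HSIC.

### 3.1 The statistic

Split the sample into blocks $\mathcal B_0,\mathcal B_1,\mathcal B_2$ of size $n'=n/3$, with empirical laws $P^{(j)}$. Let $\widehat\Sigma_j:=P^{(j)}[\psi\otimes\psi]$, and let $\widehat\Gamma_h^{(j)}$ be the empirical cross-covariance on block $j$. The *whitened HSIC* is

$$
\widehat T_\tau(h):=\big\langle\widehat\Gamma^{(1)}_hR,\;\widehat\Gamma^{(2)}_hR\big\rangle,\qquad R:=(\widehat\Sigma_0+\tau)^{-1/2}.
$$

The first block estimates the whitening. The inner product between the other two avoids the positive bias of a squared norm.

The statistic has a closed form. Let $L_0$ be the sensitive Gram matrix of $\mathcal B_0$, and let $\mathbf k(s):=(k_{\mathcal S}(s,S_i))_{i\in\mathcal B_0}$. Let $\widetilde K^h$ be the matrix $(k_{\mathcal Z}(h(X_i),h(X_j)))_{i\in\mathcal B_1,j\in\mathcal B_2}$ with rows and columns centered. The Woodbury identity gives

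$$
\widehat T_\tau(h)=\frac1{n'^2\tau}\sum_{i\in\mathcal B_1,\,j\in\mathcal B_2}\widetilde K^h_{ij}\Big[k_{\mathcal S}(S_i,S_j)-\mathbf k(S_i)^\top(L_0+n'\tau)^{-1}\mathbf k(S_j)\Big].
$$

The bracket does not depend on $h$. Once it is computed, each evaluation costs $O(n^2)$, as for HSIC.

### 3.2 Uniform equivalence with the conditional MMD integral

**Theorem 3.1 (Spectral equivalence without the eigenvalue factor).** *There is a universal constant $C$ with the following property. Let $t\ge1$, $\theta\in(0,\frac12]$ and $\tau>0$ satisfy $n\tau\theta^2\ge C(t+\log n)$. Put*

$$
\varepsilon^2:=\min\Big\{\ell\mathcal G_n,\frac{D_n}{n}\Big\}+\frac tn,\qquad r:=\frac{\varepsilon^2}{\theta}+\varepsilon\sqrt{\frac{\mathcal N(\tau)}{n}}.
$$

*With probability at least $1-e^{-t}$, every $h\in\mathcal H$ satisfies*

$$
|\widehat T_\tau(h)-I_\tau(h)|\le\theta I_\tau(h)+Cr. \tag{3.1}
$$

*On this event, for every $h\in\mathcal H$ and every $m$ with $\lambda_m>0$,*

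$$
\frac{\widehat T_\tau(h)-Cr}{1+\theta}\;\le\;I(h)\;\le\;\frac{1+\tau/\lambda_m}{1-\theta}\big(\widehat T_\tau(h)+Cr\big)+\rho_m(h)^2. \tag{3.2}
$$

*Proof.* See Appendix A.2. ∎

**Interpretation.** Taking $\tau=\lambda_m$ and $\theta=\frac12$ gives (1.2), because $r\le3\varepsilon^2+\mathcal N(\tau)/n$. Relative to (1.1), the tail is unchanged and the other three terms of the upper bound improve:

- The multiplier $1/\lambda_m$ on the statistic becomes $4$. With $\tau=\theta\lambda_m$ it becomes $1+O(\theta)$.
- The complexity term $\mathcal G_n/\lambda_m$ becomes $\mathcal G_n$ or less.
- The sampling term $n^{-1/2}/\lambda_m$ becomes $n^{-1}/\lambda_m$ or less.

The condition on $\tau$ costs nothing in this comparison. The upper bound in (1.1) is vacuous unless $\lambda_m\gtrsim n^{-1/2}$, whereas for fixed $t$ the theorem allows $\lambda_m$ down to order $(\log n)/n$.

**Use in training.** The event in the theorem covers all encoders at once, so it applies to one selected from the same data. For a tolerance $\alpha$, the constraint $\widehat T_\tau(h)\le(1+\theta)\alpha+Cr$ retains every encoder with $I(h)\le\alpha$. Minimizing a prediction loss under this constraint therefore gives an empirical loss no larger than that of any such encoder, and (3.2) bounds the unfairness of the result.

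### 3.3 A faster rate for the original statistic

Unwhitened HSIC concentrates uniformly on the square-root scale, which is a stronger statement near independence.

**Proposition 3.2 (Square-root concentration of HSIC).** *Let $t\ge1$ and $\gamma:=\ell\mathcal G_n+\sqrt{t/n}$. For a universal constant $C$, with probability at least $1-e^{-t}$,*

$$
\sup_{h\in\mathcal H}\Big|\widehat{\mathrm{HSIC}}_n(h)^{1/2}-\mathrm{HSIC}(h)^{1/2}\Big|\le C\gamma .
$$

*Proof.* See Appendix A.3. ∎

Up to the constant, this implies Theorem 5.1 of Ni and Huo (2026). It also gives $\mathrm{HSIC}(h)\le2\widehat{\mathrm{HSIC}}_n(h)+2C^2\gamma^2$. Their train-to-population remainder thus improves from $n^{-1/2}$ to $n^{-1}$ when $\mathcal G_n=O(n^{-1/2})$.

## 4. Minimax Rates: The Statistical Cost of a Fair Encoder

Smoothness in the sensitive value turns the spectral tail into a rate. §4.1 gives upper bounds, §4.2 shows that they are optimal, and §4.3 shows that Gaussian-kernel HSIC cannot certify them.

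**Assumption 4.1.** The attribute $S$ has a density $p$ on $[0,1]^d$ with $0<p_-\le p\le p_+<\infty$. For some $\beta,L>0$, every $\Delta_h$ has continuous partial derivatives up to order $\beta_0:=\lceil\beta\rceil-1$. Those of order $\beta_0$ are $(\beta-\beta_0)$-Hölder in $\mathcal F_{\mathcal Z}$ with constant $L$.

The smoothness condition holds for all encoders at once if the conditional density of $X$ given $S=s$ is $\beta$-Hölder as a map from $s$ into $L^1$. Indeed, $\Delta_h+\mu_h$ is the image of that map under a linear contraction.

In this section and its proofs, constants may depend on $\beta,d,L,p_\pm$ and the fixed kernels. We call a statistic $\widehat F$ *equivalent to $F$ with remainder $r$* if $\widehat F\le CF+C'r$ and $F\le C\widehat F+C'r$ on all of $\mathcal H$.

### 4.1 Equivalences with explicit remainders

Partition $[0,1]^d$ into $M=k^d$ equal cubes $Q_b$. Let $\omega_b$ be the vector formed by a basis of the polynomials of degree at most $\beta_0$, orthonormal for the uniform law on $Q_b$ and extended by zero. Then $\|\omega_b(s)\|\le B_0$ for a constant $B_0(\beta,d)$. The feature map $\omega:=(\omega_b)_b/B_0$ defines the *piecewise polynomial kernel*, which is bounded by one.

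For classes of bounded Gaussian complexity we use the cell statistics

$$
\widehat x_b(h):=M\,\big\|P_n[(\Phi_h-P_n\Phi_h)\otimes\omega_b(S)]\big\| .
$$

Each $\widehat x_b(h)^2$ is an ordinary empirical HSIC. On $\mathbb R^M$ we use the normalized norms $\|x\|_1=M^{-1}\sum_b|x_b|$ and $\|x\|_2^2=M^{-1}\sum_bx_b^2$. Define

$$
q:=\frac{2\beta+d}{\beta+d}\in(1,2),\qquad \Lambda(x):=\min_{x=y+z}\big(\|y\|_2^2+\|z\|_1^q\big),
$$

and set $\widehat J(h):=\|\widehat x(h)\|_1$ and $\widehat I(h):=\Lambda(\widehat x(h))$. Projection onto an $\ell^1$ ball is soft thresholding, so the minimum is attained at $y_b=\min\{\widehat x_b,a\}$ for some level $a\ge0$. This clipping limits the effect of an encoder that overfits a few cells.

**Theorem 4.2 (Classes of bounded Gaussian complexity).** *Suppose Assumption 4.1 holds. Let $k=\lceil n^{1/(2\beta+d)}\rceil$, $t\ge1$ and $\gamma=\ell\mathcal G_n+\sqrt{t/n}$. With probability at least $1-e^{-t}$:*

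1. *$\widehat J$ is equivalent to $J$ with remainder $\gamma+n^{-\beta/(2\beta+d)}$;*
2. *$\widehat I$ is equivalent to $I$ with remainder $\gamma^q+n^{-2\beta/(2\beta+d)}$.*

*Proof.* See Appendix A.4. ∎

Neither statistic uses the value of $\mathcal G_n$. When the metric entropy is small, whitened HSIC is faster.

**Corollary 4.3 (Classes of bounded metric entropy).** *Suppose Assumption 4.1 holds with $\beta>d/4$, and $D_n\le D$ with $2\le D\le n$. Use the piecewise polynomial kernel with $k=\lceil(n^2/D)^{1/(4\beta+d)}\rceil$ and $\tau=1/M$. Let $n\ge n_0(\beta,d)$ and $1\le t\le\log n$. With probability at least $1-e^{-t}$, $\widehat T_\tau$ is equivalent to $I$ with remainder*

$$
t\Big[\frac Dn+\Big(\frac{\sqrt D}{n}\Big)^{4\beta/(4\beta+d)}\Big].
$$

*Proof.* The matrix $P[\omega\otimes\omega]$ is block diagonal, has size $m\asymp M$, and has all eigenvalues at least $p_-/(B_0^2M)$. Hence $\tau/\lambda_m\lesssim1$ and $\mathcal N(\tau)\lesssim M$. The first $m$ eigenfunctions span the piecewise polynomials, so Taylor's theorem gives $\rho_m(h)\lesssim k^{-\beta}$.

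Since $n\tau\gtrsim n^{(4\beta-d)/(4\beta+d)}$, Theorem 3.1 applies with $\theta=\frac12$ for large $n$. The remainder is at most a constant times $t(D+\sqrt{DM})/n+k^{-2\beta}$, which has the stated order. ∎

### 4.2 Matching lower bounds

Call $(\mathcal H,P)$ *admissible* if Assumption 4.1 holds and $I(h)=0$ for some $h\in\mathcal H$. A learner knows $\mathcal H$, observes the sample, and returns $\widehat h\in\mathcal H$. One should think of $\mathcal H$ as the encoders that are accurate enough to use, so a constant encoder need not be available. For $F\in\{I,J\}$ define

$$
\mathfrak R_F:=\sup_{\mathcal H}\,\inf_{\widehat h}\,\sup_P\ \mathbb E\,F(\widehat h).
$$

The suprema run over admissible pairs, on arbitrary input spaces, that obey a given complexity bound.

**Theorem 4.4 (Minimax rates).** *Let $k_{\mathcal Z}$ be a Gaussian kernel of fixed bandwidth on $\mathcal Z=\mathbb R^{d_{\mathcal Z}}$.*

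*(a) Under the bound $\mathcal G_n\le G$, where $n^{-2\beta/(2\beta+d)}\le G\le1$,*

$$
\mathfrak R_J\asymp G+n^{-\beta/(2\beta+d)},\qquad \mathfrak R_I\asymp G^{(2\beta+d)/(\beta+d)}+n^{-2\beta/(2\beta+d)}.
$$

*(b) Under the bound $D_n\le D$, where $2\le D\le n$ and $\beta>d/4$,*

$$
\mathfrak R_J^2\asymp\mathfrak R_I\asymp\frac Dn+\Big(\frac{\sqrt D}{n}\Big)^{4\beta/(4\beta+d)}.
$$

*The rates are attained by minimizing $\widehat J$ or $\widehat I$ in (a), and $\widehat T_\tau$ in (b), to within $1/n$.*

*Proof.* See Appendix A.5. ∎

**Interpretation.** For $\beta\ge d/2$, part (a) includes the case $G\asymp n^{-1/2}$ considered by Ni and Huo. Under that hypothesis alone, no method improves on the smoothing rate, although HSIC itself is estimated at rate $n^{-1/2}$. Part (b) shows that a gain is available for finitely parametrized encoders and gives its exact size.

The first power of $\mathcal G_n$ in Theorem 3.1 is also optimal. If it could be replaced by a power $1+\eta$, the piecewise polynomial kernel would give $\mathfrak R_I\lesssim G^{1+\eta}+n^{-2\beta/(2\beta+d)}$. This contradicts (a) when $G=1/\log n$ and $\beta$ is small enough that $q<1+\eta$.

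### 4.3 A logarithmic barrier for Gaussian-kernel HSIC

**Proposition 4.5.** *Let $d=1$, and let both kernels be Gaussian with fixed bandwidths. For every $k\ge1$ there are a law and an encoder satisfying Assumption 4.1 such that $\mathrm{HSIC}(h)\le C4^{-k}$ and $J(h)\ge ck^{-\beta}$.*

*Proof.* See Appendix A.6. ∎

Taking $k\asymp\log n$ gives $\mathrm{HSIC}(h)\le1/n$ with $J(h)\gtrsim(\log n)^{-\beta}$. By Proposition 3.2, the empirical HSIC of this encoder is $O_p(1/n)$, the same order as under exact independence.

## 5. Related Work

**Fairness with continuous attributes.** Pérez-Suay et al. (2017) used HSIC as a fairness penalty. The closest results to ours are those of Ni and Huo (2026), which build on Ni and Huo (2024). Kong et al. (2025) estimate $J$ by kernel smoothing. They target additive estimation error, whereas our bounds on $J$ allow a constant factor, which suffices to control a learned encoder. The functional $I$ is the numerator of the kernel measure of association of Deb et al. (2020). Petrulionyte et al. (2026) optimize its linear-kernel version, and Shkabrii et al. (2026) bound demographic parity by HSIC for finitely many groups.

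**Whitening and testing.** Both ingredients of $\widehat T_\tau$ come from hypothesis testing. Covariance normalization appears in Fukumizu et al. (2008) and Harchaoui et al. (2008). Hagrass et al. (2024) proved that spectral regularization with sample splitting gives optimal two-sample tests where plain MMD does not, and Sang et al. (2026) apply it to regression specification. Shekhar et al. (2023) use an inner product of cross-covariances from independent blocks.

For bounded $D$, the exponent in Theorem 4.4(b) is the classical testing exponent (Ingster and Suslina, 2003; see Albert et al., 2022, for HSIC). The form $D+\sqrt{DM}$ parallels high-confidence identity testing (Diakonikolas et al., 2018). These works test a fixed hypothesis. We add a two-sided bound that is uniform over encoders, and lower bounds for selecting an encoder.

**Uniform concentration and robustness.** Proposition 3.2 is an application of the chain rule of Maurer (2016), close to his analysis of two-layer kernel machines. Sriperumbudur et al. (2009) bound the unsquared MMD over a kernel class through Rademacher chaos. The rate $n^{-1/2}$ is minimax for estimating HSIC itself (Kalinke and Szabó, 2024; Cribeiro-Ramallo et al., 2026). The term $G^q$ has an analogue in regression with adversarially corrupted responses, where errors concentrated in a small region are likewise the difficult case (Zhao and Wan, 2023).

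## 6. Discussion

**The two complexity regimes.** A class of small Gaussian complexity can contain a whole nonparametric family of corrections that depend on $S$. Finding its fair member is then a regression problem. A class of small metric entropy has few essentially different members, and it suffices to test each of them. This explains the two exponents in Theorem 4.4.

**Scope.** The results are theoretical. They concern fixed kernels and full-sample statistics, and they do not address nonconvex optimization or numerical values of the constants. The bounds of §4 use the value of $\beta$.

**Open questions.** Theorem 4.4(b) does not cover $\beta\le d/4$. The lower bound $n^{-\beta/(2\beta+d)}$ in part (a) uses an input from which $S$ can be read. Imposing smoothness on the whole conditional law of $X$ excludes that example and may permit a faster rate.

## Appendix A. Proofs

### A.1 Tools

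We use symmetrization, McDiarmid's inequality, the Sudakov–Fernique comparison and Sudakov's minoration (Boucheron et al., 2013), and the lemmas of Fano and Assouad (Tsybakov, 2009). We also need the following three results.

**(T1) Nonnegative processes** (Boucheron et al., 2013, Theorem 6.12). Let $V=\sup_f\sum_if(W_i)$, with independent $W_i$ and countably many functions $0\le f\le b$. Then $V/b$ is self-bounding, and $V\le2\mathbb EV+2bt$ with probability at least $1-e^{-t}$.

**(T2) Operator Bernstein inequality** (Tropp, 2015, Theorem 7.7.1). Let $Y_i$ be independent, centered and self-adjoint, with $\|Y_i\|_{\rm op}\le b$ and $\sum_i\mathbb EY_i^2\preceq V$. Put $v=\|V\|_{\rm op}$. For $x\ge\sqrt v+b/3$,

$$
\Pr\Big(\Big\|\sum_iY_i\Big\|_{\rm op}>x\Big)\le\frac{8\operatorname{tr}V}{v}\exp\Big(-\frac{x^2/2}{v+bx/3}\Big).
$$

The matrix statement extends to separable Hilbert spaces by compressing to increasing finite-dimensional subspaces that contain a top eigenvector of $V$.

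**(T3) Chain rule** (Maurer, 2016, Theorem 2). Write $\mathsf G(Y)=\mathbb E\sup_{y\in Y}\langle g,y\rangle$ for a standard Gaussian vector $g$. Let $Y$ be a finite subset of a Euclidean space, and let $\mathcal F$ be a finite class of $a$-Lipschitz maps $Y\to\mathbb R^n$. Suppose that $\mathbb E\sup_f\langle g,f(y)-f(y')\rangle\le a'\|y-y'\|$ on $Y$. Then, for any $y_0\in Y$ and a universal $C$,

$$
\mathsf G(\mathcal F(Y))\le Ca\,\mathsf G(Y)+Ca'\operatorname{diam}(Y)+\mathsf G(\mathcal F(y_0)).
$$

In the high-probability statements it suffices to obtain failure probability $Ce^{-t}$. Since $t\ge1$, replacing $t$ by $t+\log C$ changes only constants.

### A.2 Proof of Theorem 3.1

We may assume $\varepsilon<\infty$. We first reduce the encoder class to a finite net.

**Lemma A.1.** *There are a deterministic finite set $\mathcal H_0\subseteq\mathcal H$ and a deterministic map $\pi:\mathcal H\to\mathcal H_0$ such that $\log|\mathcal H_0|\le Cn\varepsilon^2$ and $\sup_h\|\Phi_h-\Phi_{\pi h}\|_{L^2(P)}\le C\varepsilon$. With probability at least $1-e^{-t}$, also $\sup_h\|\Phi_h-\Phi_{\pi h}\|_{L^2(P_n)}\le C\varepsilon$.*

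*Proof.* If $D_n/n\le\ell\mathcal G_n$, use the cover that defines $D_n$. Both distances are then at most $n^{-1/2}\le\varepsilon$.

Otherwise $\ell\mathcal G_n\le\varepsilon^2$. Let

$$
\Xi:=\sup_{h,h'}\big|(P_n-P)\|\Phi_h-\Phi_{h'}\|^2\big| .
$$

The function $\|\phi(z)-\phi(z')\|^2$ is $4\ell$-Lipschitz in each argument, and the class in the supremum contains zero. Symmetrization and the Sudakov–Fernique comparison give $\mathbb E\Xi\le C_1\ell\mathcal G_n\le C_1\varepsilon^2$.

Put $\eta^2=4C_1\varepsilon^2$, and let $\mathcal H_0$ be any finite set whose features $\Phi_h$ are $\eta$-separated in $L^2(P)$. By Markov's inequality, $\Xi\le\eta^2/2$ with probability at least $\frac12$. On that event the vectors $(h(X_i))_{i\le n}$, $h\in\mathcal H_0$, are separated by $\eta\sqrt{n/2}/\ell$. Applying Sudakov's minoration conditionally on the sample and taking expectations gives

$$
\ell\mathcal G_n\ge c\eta\sqrt{\log|\mathcal H_0|/n}.
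$$

Hence $\log|\mathcal H_0|\le Cn\varepsilon^2$. Choose $\mathcal H_0$ maximal, and let $\pi h$ be a nearest member, so that $\|\Phi_h-\Phi_{\pi h}\|_{L^2(P)}\le\eta$.

The variable $\sup_hnP_n\|\Phi_h-\Phi_{\pi h}\|^2$ has mean at most $n(\eta^2+C_1\varepsilon^2)$. The last claim follows from (T1) with $b=4$ and $t\le n\varepsilon^2$. ∎

**Step 1: The population quantity.** Let $\Sigma=P[\psi\otimes\psi]$. Its positive eigenvalues are the $\lambda_j$, with unit eigenvectors $f_j$ satisfying $f_j(S)=\sqrt{\lambda_j}e_j(S)$ almost surely. Since $\Gamma_hf=\mathbb E[\Delta_h(S)f(S)]$, we have $\Gamma_hf_j=\sqrt{\lambda_j}\Delta_{h,j}$, and $\Gamma_h$ vanishes on $\ker\Sigma$. Therefore

$$
I_\tau(h)=\|\Gamma_h(\Sigma+\tau)^{-1/2}\|^2. \tag{A.1}
$$

Comparing the series term by term gives $I_\tau\le I\le(1+\tau/\lambda_m)I_\tau+\rho_m^2$. Thus (3.1) implies (3.2).

**Step 2: The whitened features.** Write $\mathcal N=\mathcal N(\tau)$, $u=(\Sigma+\tau)^{-1/2}\psi(S)$ and $\Sigma_u=P[u\otimes u]$. Then $\|u\|^2\le1/\tau$, $\|\Sigma_u\|_{\rm op}\le1$ and $\operatorname{tr}\Sigma_u=\mathcal N$. Let $\Omega_j$ be the event, depending only on block $j$, that

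$$
(1-\tfrac\theta4)(\Sigma+\tau)\preceq\widehat\Sigma_j+\tau\preceq(1+\tfrac\theta4)(\Sigma+\tau)\quad\text{and}\quad P^{(j)}\|u\|^2\le2\mathcal N+1 .
$$

For the first condition, apply (T2) to $u_i\otimes u_i-\Sigma_u$ with $b=1/\tau$, $x=n'\theta/4$ and $V=(n'/\tau)(\Sigma_u+f_1\otimes f_1)$. Here $v\in[n'/\tau,2n'/\tau]$ and $\operatorname{tr}V/v\le\mathcal N+1\le n+1$. The failure probability is at most $8(n+1)e^{-cn\tau\theta^2}\le e^{-t}$. The second condition follows from (T1). Hence $\Pr(\Omega_j^c)\le2e^{-t}$.

From now on, condition on a realization of block $0$ in $\Omega_0$, and put $w=R\psi(S)$. For $\mathbb Q=P$, and for $\mathbb Q=P^{(j)}$ on $\Omega_j$,

$$
\|\mathbb Q[w\otimes w]\|_{\rm op}\le2,\qquad \mathbb Q\|w\|^2\le2(2\mathcal N+1). \tag{A.2}
$$

For these measures and every $\mathcal F_{\mathcal Z}$-valued function $a$,

$$
\|\mathbb Q[a\otimes w]\|\le\sqrt2\,\|a\|_{L^2(\mathbb Q)}. \tag{A.3}
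$$

Indeed, a unit tensor $v$ satisfies $\mathbb Q\|vw\|^2=\operatorname{tr}(v\,\mathbb Q[w\otimes w]\,v^*)\le2$, and Cauchy–Schwarz applies to $\mathbb Q\langle a,vw\rangle$. Inequality (A.3) does not involve $\sup\|w\|$, which is why no factor $1/\tau$ appears below.

**Step 3: A fixed encoder.** We use the method of mixtures for self-normalized sums (de la Peña et al., 2004). Fix $h$ and $j\in\{1,2\}$, and define

$$
U=(\Phi_h-\mu_h)\otimes w,\quad A_h=PU=\Gamma_hR,\quad \xi_j=(P^{(j)}-P)U,\quad V_j=(P^{(j)}+P)[U\otimes U].
$$

By (A.2), on $\Omega_j$ we have $\|V_j\|_{\rm op}\le16$ and $\operatorname{tr}V_j\le16(2\mathcal N+1)$.

The inequality $e^{y-y^2/2}\le1+y+y^2/2$ holds for all real $y$. It gives $\mathbb Ee^{Y-Y^2/2}\le e^{\mathbb EY+\mathbb EY^2/2}$ for $Y=\langle v,U\rangle$. By independence, for every tensor $v$,

$$
\mathbb E\exp\Big(n'\langle v,\xi_j\rangle-\frac{n'}2\langle v,V_jv\rangle\Big)\le1. \tag{A.4}
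$$

Restricting to $\Omega_j$ and optimizing over the scale of $v$ yields

$$
\Pr\big(\Omega_j\cap\{|\langle v,\xi_j\rangle|>\|v\|\sqrt{32x/n'}\}\big)\le2e^{-x}. \tag{A.5}
$$

Next integrate (A.4) over a centered Gaussian $v$ with covariance $1/n'$ times the identity on a finite-dimensional subspace $E$. With $\xi_E$ and $V_E$ the compressions of $\xi_j$ and $V_j$ to $E$, this gives

$$
\mathbb E\Big[\det(1+V_E)^{-1/2}\exp\Big(\frac{n'}2\langle\xi_E,(1+V_E)^{-1}\xi_E\rangle\Big)\Big]\le1 .
$$

Since $\log\det(1+V_E)\le\operatorname{tr}V_j$, on $\Omega_j$ the integrand is at least $\exp(n'\|\xi_E\|^2/34-8(2\mathcal N+1))$. Let $E$ increase to the whole space. Monotone convergence and Markov's inequality give

$$
\Pr\big(\Omega_j\cap\{n'\|\xi_j\|^2>34(x+16\mathcal N+8)\}\big)\le e^{-x}. \tag{A.6}
$$

**Step 4: The net.** Take $x=\log|\mathcal H_0|+t\le Cn\varepsilon^2$ and a union bound over $\mathcal H_0$. Outside an event of probability $Ce^{-t}$, the events $\Omega_1,\Omega_2$ hold, and for all $h\in\mathcal H_0$ and $j=1,2$,

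$$
\begin{aligned}
|\langle A_h,\xi_j\rangle|&\le C\varepsilon\|A_h\|, & \|\xi_j\|&\le C\big(\varepsilon+\sqrt{\mathcal N/n}\big),\\
|\langle\xi_1,\xi_2\rangle|&\le C\varepsilon\|\xi_2\|, & \|P^{(j)}\Phi_h-\mu_h\|&\le C\varepsilon .
\end{aligned} \tag{A.7}
$$

The first two bounds are (A.5) and (A.6). The third is (A.5) with $v=\xi_2$, conditionally on block $2$. The fourth is McDiarmid's inequality.

**Step 5: All encoders.** Intersect with the event of Lemma A.1. The unconditional failure probability remains at most $Ce^{-t}$. Let $h\in\mathcal H$ and $h_0=\pi h$, and let $\xi_j$ refer to $h_0$. Centering does not increase an $L^2$ norm, and $P^{(j)}\le3P_n$. Hence (A.3) gives

$$
\|A_h-A_{h_0}\|\le C\varepsilon,\qquad\|\widehat\Gamma_h^{(j)}R-\widehat\Gamma_{h_0}^{(j)}R\|\le C\varepsilon .
$$

Moreover,

$$
\widehat\Gamma^{(j)}_{h_0}R=A_{h_0}+\xi_j-(P^{(j)}\Phi_{h_0}-\mu_{h_0})\otimes P^{(j)}w,
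$$

and the last term has norm at most $C\varepsilon$ by (A.3) and (A.7). Thus $\widehat\Gamma_h^{(j)}R=A_{h_0}+\xi_j+\zeta_j$ with $\|\zeta_j\|\le C\varepsilon$. Expand the inner product defining $\widehat T_\tau(h)$, apply (A.7), and replace $A_{h_0}$ by $A_h$. This gives

$$
\big|\widehat T_\tau(h)-\|A_h\|^2\big|\le C\varepsilon\|A_h\|+C\varepsilon\big(\varepsilon+\sqrt{\mathcal N/n}\big).
$$

By (A.1) and $\Omega_0$, we have $|\|A_h\|^2-I_\tau(h)|\le\theta I_\tau(h)/3$. Consequently $C\varepsilon\|A_h\|\le\theta I_\tau(h)/2+C'\varepsilon^2/\theta$, and (3.1) follows. ∎

### A.3 Proof of Proposition 3.2

We prove a more general bound, which is also used for Theorem 4.2.

**Lemma A.2.** *Let $\omega$ map $S$ into a separable Hilbert space, with $\|\omega\|\le1$. Define $\Gamma_h$ and $\widehat\Gamma_h$ with $\omega$ in place of $\psi$. Let $\mathcal W$ be a symmetric set of tensors such that $\|v\|\le a_2$ and $\sup_s\|v\omega(s)\|\le a_\infty$ for all $v\in\mathcal W$. With probability at least $1-e^{-t}$,*

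$$
\sup_{h\in\mathcal H,\,v\in\mathcal W}\langle v,\widehat\Gamma_h-\Gamma_h\rangle\le C\big(a_\infty\gamma+a_2/\sqrt n\big).
$$

*Proof.* Decompose

$$
\widehat\Gamma_h-\Gamma_h=(P_n-P)[\Phi_h\otimes\omega]-(P_n\Phi_h-\mu_h)\otimes P_n\omega-\mu_h\otimes(P_n-P)\omega .
$$

For the first term, condition on the sample. By separability and monotone convergence we may take $\mathcal H$ and $\mathcal W$ finite. Apply (T3) to

$$
Y=\{(\phi(h(X_i)))_{i\le n}:h\in\mathcal H\},\qquad f_v(y)=(\langle v\omega(S_i),y_i\rangle)_{i\le n}.
$$

The maps $f_v$ are linear and $a_\infty$-Lipschitz, and $\|y\|\le\sqrt n$ on $Y$. The Sudakov–Fernique comparison gives $\mathbb E\mathsf G(Y)\le n\ell\mathcal G_n$. For every $y\in\mathcal F_{\mathcal Z}^n$,

$$
\mathbb E_g\sup_v\langle g,f_v(y)\rangle\le a_2\,\mathbb E_g\Big\|\sum_ig_i\,y_i\otimes\omega(S_i)\Big\|\le a_2\|y\|.
$$

By (T3) and symmetrization, the supremum of the first term has mean at most $C(a_\infty\ell\mathcal G_n+a_2/\sqrt n)$. McDiarmid's inequality adds $Ca_\infty\sqrt{t/n}$.

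The same bound with $\omega\equiv1$ and $\mathcal W$ the unit ball gives $\sup_h\|P_n\Phi_h-\mu_h\|\le C\gamma$. Since $\|vP_n\omega\|\le a_\infty$, the second term contributes at most $Ca_\infty\gamma$.

The third term contributes at most $\sup_v\|v(P_n-P)\omega\|$. This has mean at most $a_2/\sqrt n$ and bounded differences $2a_\infty/n$, so McDiarmid's inequality applies again. ∎

Taking $\omega=\psi$ and $\mathcal W$ the unit ball gives $\sup_h\|\widehat\Gamma_h-\Gamma_h\|\le C\gamma$. Proposition 3.2 follows from the triangle inequality. ∎

### A.4 Proof of Theorem 4.2

Let $c_b=M\,P[(\Phi_h-\mu_h)\otimes\omega_b]$, and let $\widehat c_b$ be its empirical version. Define

$$
x_b=\|c_b\|,\qquad\delta_b=\|\widehat c_b-c_b\|,\qquad u_b=\Big(M\int_{Q_b}\|\Delta_h(s)\|^2ds\Big)^{1/2}.
$$

Then $|\widehat x_b-x_b|\le\delta_b$ and $\|u\|_2^2\asymp I(h)$. Put $\eta=n^{-\beta/(2\beta+d)}$, so that $k^{-\beta}\asymp\sqrt{M/n}\asymp\eta$.

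**Step 1: Consequences of smoothness.** On any cube $Q\subseteq[0,1]^d$ of side $w$, Taylor's theorem gives a polynomial $g$ of degree at most $\beta_0$ with $\sup_Q\|\Delta_h-g\|\le Cw^\beta$. Apply the equivalence of norms on scalar polynomials to $\langle g,f\rangle$ for unit vectors $f$. This gives $\sup_Q\|g\|\le Cw^{-d}\int_Q\|g\|$, and hence

$$
\sup_Q\|\Delta_h\|\le C\Big(w^{-d}\int_Q\|\Delta_h\|+w^\beta\Big). \tag{A.8}
$$

Applied to the cells, together with Cauchy–Schwarz, this yields

$$
J(h)\lesssim\|u\|_1\lesssim J(h)+\eta . \tag{A.9}
$$

The right side of (A.8) is also at most $C(w^{-d/2}I(h)^{1/2}+w^\beta)$. Choosing $w=I(h)^{1/(2\beta+d)}\le1$ yields

$$
\|u\|_\infty\lesssim I(h)^{\beta/(2\beta+d)}, \tag{A.10}
$$

which is trivial if $I(h)=0$.

**Step 2: The population cell statistics.** Work in $L^2$ of the uniform law on $Q_b$, and let $\Pi$ be the projection onto polynomials of degree at most $\beta_0$. Then $x_b=\|\Pi(p\Delta_h)\|\le p_+u_b$. The Taylor polynomial $g$ satisfies $\|\Pi(pg)\|\,\|g\|\ge\langle pg,g\rangle\ge p_-\|g\|^2$. Since $\|\Delta_h-g\|\le C\eta$, we obtain

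$$
p_-u_b-C\eta\le x_b\le p_+u_b . \tag{A.11}
$$

**Step 3: The noise.** Apply Lemma A.2 to the piecewise polynomial feature map and

$$
\mathcal W=\Big\{(v_b)_b:\ \max_b\|v_b\|\le1/\gamma,\ \sum_b\|v_b\|^2\le n\Big\},
$$

with $a_\infty=1/\gamma$ and $a_2=\sqrt n$. Choose $v_b$ parallel to $\widehat c_b-c_b$. With probability at least $1-e^{-t}$, for all $h$ we get $M^{-1}\sum_b\alpha_b\delta_b\le C$ whenever

$$
\max\{\gamma\|\alpha\|_\infty,\ \sqrt{M/n}\,\|\alpha\|_2\}\le1 .
$$

The dual of a maximum of two norms is the infimal convolution of their duals. Hence $\delta=y+z$ with $\|y\|_2\le C\eta$ and $\|z\|_1\le C\gamma$. In particular,

$$
\|\delta\|_1\lesssim\gamma+\eta,\qquad\Lambda(\delta)\lesssim\gamma^q+\eta^2. \tag{A.12}
$$

Part 1 follows from (A.9), (A.11) and (A.12).

**Step 4: The clipped statistic.** The functional $\Lambda$ is monotone in the absolute values of the coordinates, as one sees by rescaling a decomposition coordinatewise. Since $1<q<2$, it also satisfies $\Lambda(x+x')\le2\Lambda(x)+2\Lambda(x')$ and $\Lambda(cx)\le c^2\Lambda(x)$ for $c\ge1$.

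We claim that $\Lambda(u)\asymp I(h)$. The upper bound follows from $\Lambda(u)\le\|u\|_2^2$. For the lower bound, any decomposition $u=y+z$ satisfies, by (A.10),

$$
I(h)\lesssim\|u\|_2^2\le\|u\|_2\|y\|_2+\|u\|_\infty\|z\|_1\lesssim I(h)^{1/2}\|y\|_2+I(h)^{1-1/q}\|z\|_1 .
$$

Thus $I(h)\lesssim\|y\|_2^2$ or $I(h)\lesssim\|z\|_1^q$, which proves the claim.

By (A.11), $\widehat x\le p_+u+\delta$ and $u\le C(\widehat x+\delta+\eta)$ coordinatewise. Applying $\Lambda$ and using (A.12) proves part 2. ∎

### A.5 Proof of Theorem 4.4

**Upper bounds.** Suppose $\widehat F$ is equivalent to $F$ with remainder $r$, and $F(h^*)=0$. A minimizer $\widehat h$ to within $1/n$ satisfies

$$
F(\widehat h)\le C\big(\widehat F(h^*)+1/n\big)+C'r\lesssim r+1/n .
$$

For (a), integrate the tail bounds of Theorem 4.2 over $t$, and note that $q/2\ge2\beta/(2\beta+d)$. For (b), integrate Corollary 4.3 up to $t=\log n$, and use $I\le1$ on the remaining event and for $n<n_0$. The bound for $J$ in (b) follows from $\mathbb EJ\le(\mathbb EI)^{1/2}$.

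**Perturbations.** For the lower bounds let $S$ be uniform, which is allowed because $p_-\le1\le p_+$. We use scalar representations, placed on one coordinate axis.

Fix a smooth function $g\ne0$, compactly supported in $(0,1)^d$, with $|g|\le1$ and $\int g=0$. For $w\in(0,1]$, divide $[0,w]^d$ into $k^d$ equal cubes, and let $g_b$ be the copy of $g$ on cube $b$. For $\sigma\in\{\pm1\}^{k^d}$ put

$$
u_\sigma=a\sum_b\sigma_bg_b,\qquad 0<a\le c_0(w/k)^\beta .
$$

Derivatives of order $j\le\beta_0+1$ are bounded by $Ca(k/w)^j$. The Hölder constant of $u_\sigma$ is therefore at most $Cc_0$. We fix $c_0\le\frac12$ small enough for Assumption 4.1 to hold in the constructions below.

**Lemma A.3 (A hidden fair coordinate).** *Let $N\ge4$, and suppose that*

$$
\min\{nw^da^2,\ n^2w^{2d}a^4/k^d\}\le\tfrac1{32}\log N .
$$

*There are a class of $N$ encoders and a family of admissible laws with $\mathcal G_n\le\sqrt{2w^d\log N/n}$ on which every learner has $\sup_P\mathbb EJ(\widehat h)\gtrsim w^da$ and $\sup_P\mathbb EI(\widehat h)\gtrsim w^da^2$.*

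*Proof.* Let $X\in\{\pm1\}^N$, and let $h_j$ return the $j$-th coordinate. A law is specified by an index $j^*$ and sign vectors $\sigma^j$, as follows.

- Given $S\notin[0,w]^d$, all coordinates equal one uniform random sign.
- Given $S\in[0,w]^d$, the coordinates are independent. Coordinate $j^*$ has mean zero, and coordinate $j\ne j^*$ has mean $u_{\sigma^j}(S)$.

The encoder $h_{j^*}$ is exactly fair. For $j\ne j^*$ we have $\Delta_{h_j}=\frac12u_{\sigma^j}(\phi(1)-\phi(-1))$, so $J(h_j)\asymp w^da$ and $I(h_j)\asymp w^da^2$.

The encoders differ only on observations with $S_i\in[0,w]^d$, whose expected number is $nw^d$. The bound on a maximum of $N$ Gaussians and Jensen's inequality give the bound on $\mathcal G_n$.

Let $\mathbb Q_{j^*}$ be the law of the sample averaged over independent uniform signs. Let $\mathbb Q_0$ be the same mixture with all $N$ coordinates perturbed. Given $S_1,\dots,S_n$, both laws factor over coordinates and cubes inside $[0,w]^d$, and they differ only in coordinate $j^*$.

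Write $x_i$ for the values of that coordinate, $n_b$ for the number of observations in cube $b$, and $\alpha_i=\operatorname{artanh}(ag_b(S_i))$ for those observations. Then $|\alpha_i|\le2a$. The likelihood ratio $d\mathbb Q_0/d\mathbb Q_{j^*}$ is $\prod_bL_b$, where

$$
L_b=\frac{\cosh\big(\sum_{i\in b}\alpha_ix_i\big)}{\prod_{i\in b}\cosh\alpha_i}.
$$

Put $v_b=\sum_{i\in b}\alpha_i^2\le4a^2n_b$. Under $\mathbb Q_{j^*}$ the $x_i$ are independent uniform signs, so the sum in the numerator has variance $v_b$ and fourth moment at most $3v_b^2$. The inequalities

$$
\max\{0,\ y^2/2-y^4/12\}\le\log\cosh y\le y^2/2
$$

bound the conditional mean of $-\log L_b$ by $\min\{v_b/2,v_b^2/4\}$. Since $L_b=1$ when $n_b\le1$, that mean is at most $\min\{2a^2n_b,\ 8a^4n_b(n_b-1)\}$. Summing over $b$ and averaging over the $S_i$ gives

$$
\mathrm{KL}(\mathbb Q_{j^*}\|\mathbb Q_0)\le\min\{2nw^da^2,\ 8n^2w^{2d}a^4/k^d\}\le\tfrac14\log N .
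$$

For uniform $j^*$, this bounds the mutual information between $j^*$ and the sample. By Fano's inequality, any learner misses $j^*$ with probability at least $1-\frac14-\log2/\log N\ge\frac14$. ∎

**Lower bound in (b).** Take $w=1$ and $N=\lfloor e^D\rfloor$, so that $D/2\le\log N\le D$. For a small constant $c$, apply Lemma A.3 twice:

- With $k=1$ and $a=c\sqrt{D/n}$, we have $na^2=c^2D$.
- With $k=\lceil(n^2/D)^{1/(4\beta+d)}\rceil$ and $a=ck^{-\beta}$, we have $n^2a^4/k^d\le c^4D$.

The two values of $a^2$ have the orders of the two terms in (b).

**Lower bound in (a): the terms in $n$.** Take $w=1$, $k=\lceil n^{1/(2\beta+d)}\rceil$ and $a=ck^{-\beta}$. Under $P_\sigma$, let $X=(W,S)$ with $W=u_\sigma(S)+\xi$, where $\xi$ is an independent standard normal variable. The encoders are

$$
h_{\sigma'}(W,S)=W-u_{\sigma'}(S),\qquad\sigma'\in\{\pm1\}^{k^d}.
$$

The encoder $h_\sigma$ is exactly fair. For small $c$,

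$$
\mathcal G_n=\frac an\sum_b\mathbb E\Big|\sum_i\xi_ig_b(S_i)\Big|\le a\sqrt{k^d/n}\le n^{-2\beta/(2\beta+d)}\le G .
$$

Let $\Psi(y)=\mathbb E\phi(y+\xi)$. Then $\langle\Psi(y),\Psi(y')\rangle=c_1e^{-c_2(y-y')^2}$ with $c_1,c_2>0$. Hence $\Psi$ has bounded derivatives of every order, and $\|\Psi(y)-\Psi(y')\|\gtrsim|y-y'|$ on $[-1,1]$.

The conditional embedding of $h_{\sigma'}$ is $\Psi\circ v$, where $v=u_\sigma-u_{\sigma'}$. By the chain rule, the derivatives of $\Psi\circ v-\Psi(0)$ of order $j\le\beta_0+1$ are bounded by $Cak^j$. Thus Assumption 4.1 holds for small $c$.

Let $S'$ be an independent copy of $S$, and let $d_H$ denote Hamming distance. Since $\mathbb Ev(S)=0$,

$$
J(h_{\sigma'})\ge\tfrac12\mathbb E\|\Psi(v(S))-\Psi(v(S'))\|\gtrsim\mathbb E|v(S)-v(S')|\ge\mathbb E|v(S)|\gtrsim a\,\frac{d_H(\sigma,\sigma')}{k^d}.
$$

Sample laws whose sign vectors differ in one position have divergence at most $2na^2/k^d\le2c^2$. Pinsker's inequality and Assouad's lemma give a worst-case expected Hamming error of at least $k^d/4$. Therefore $\mathfrak R_J\gtrsim n^{-\beta/(2\beta+d)}$, and $\mathfrak R_I\ge\mathfrak R_J^2\gtrsim n^{-2\beta/(2\beta+d)}$.

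**Lower bound in (a): the terms in $G$.** Take $k=1$, $w=G^{1/(\beta+d)}$ and $a=cw^\beta$, with $c\le\min\{c_0,1/9\}$. Then $w^da=cG$ and $w^da^2=c^2G^q$.

If $nw^da^2\ge1$, apply Lemma A.3 with $N=\lceil\exp(32nw^da^2)\rceil$. Here $\log N\le33nw^da^2$, so $\mathcal G_n\le\sqrt{66}\,w^da\le G$. We obtain $\mathfrak R_J\gtrsim G$ and $\mathfrak R_I\gtrsim G^q$.

Otherwise $G^q\lesssim1/n$ and $G\lesssim n^{-1/2}$, and both terms are dominated by the terms in $n$. ∎

### A.6 Proof of Proposition 4.5

Let $S$ be uniform on $[0,1]$, and take $2k$ bumps $g_b$ as in Appendix A.5. Consider the polytope of $\vartheta\in[-1,1]^{2k}$ for which $\sum_b\vartheta_bg_b$ is orthogonal to all polynomials of degree less than $k$. It contains zero and is cut out of the cube by $k$ linear equations. Any vertex therefore has at least $k$ coordinates equal to $\pm1$.

For such a vertex put $u=c_0(2k)^{-\beta}\sum_b\vartheta_bg_b$. Let $h(X)=X\in\{\pm1\}$ have conditional mean $u(S)$. Then $\Delta_h=\frac12u\,(\phi(1)-\phi(-1))$ satisfies Assumption 4.1, and $J(h)\gtrsim k^{-\beta}$. Moreover,

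$$
\mathrm{HSIC}(h)=\tfrac14\|\phi(1)-\phi(-1)\|^2\iint u(s)u(s')k_{\mathcal S}(s,s')\,ds\,ds' .
$$

The function $k_{\mathcal S}(\cdot,s')$ is entire, and it is bounded on the complex disc $|s-\frac12|\le2$ uniformly in $s'\in[0,1]$. By Cauchy's estimates, its Taylor polynomial of degree $k-1$ at $\frac12$ approximates it on $[0,1]$ within $C4^{-k}$. That polynomial integrates to zero against $u$, so $\mathrm{HSIC}(h)\le C4^{-k}$. ∎
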